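# Padding Samples, Bounding Hallucination: A Coupling Proof of the Information-Budget Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2026) prove that a model with a bounded information budget per random fact has a nonvanishing false-positive rate whenever its recall stays away from zero. We give a short proof by changing how the facts are generated: draw $n$ independent claims and pad them to a set of size $n$. The resulting set is exactly uniform, and Fano's inequality for each draw yields the theorem. The argument needs no counting, Stirling approximation or semicontinuity. It gives an explicit bound at every finite size, so the number of facts need not tend to infinity. The same lemma proves their joint budget theorem for rules and facts and extends it to partial recall.

## 1 Introduction

A language model cannot infer an arbitrary fact, such as a birthday, from other facts. It has to store information about it, and limited storage causes errors. Guo and Li (2026) study this limitation as a membership-testing problem in which the facts form a uniformly random $n$-subset $K$ of $N$ candidate claims. In this model, the main theorem of Xu et al. (2026, Theorem 3.3) says that a budget of $R$ nats per fact forces

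$$
\beta\ \ge\ \exp\left(-\frac{R+h(\alpha)}{\alpha}\right)
$$

in the limit $n\to\infty$ and $\rho=n/N\to0$. Here $\alpha>0$ is the recall, $\beta$ is the false-positive rate, and $h$ is the binary entropy.

The difficulty is to divide the information about $K$ among individual claims. The existing proof represents $K$ by its $N$ membership indicators. These are dependent, so the proof incurs a correction term, which it estimates by Stirling's formula and removes in the limit. *Can the budget be divided among independent variables instead?*

It can. Draw $X_1,\ldots,X_n$ independently and uniformly from the candidates, and obtain $K$ by adding random claims to make up for repetitions. Each $X_j$ is then a uniformly random fact, so it is accepted with probability $\alpha$. An unrelated uniform claim is accepted with probability at most $\beta+\rho$. For the model's score vector $T^N$, independence and Fano's inequality give

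$$
nR\ \ge\ I(T^N;K)\ \ge\ \sum_{j=1}^n I(T^N;X_j)\ \ge\ n\left[\alpha\log\frac1{\beta+\rho}-h(\alpha)\right].
$$

Rearranging gives the theorem. Appendix B verifies each step.

This paper makes two contributions.

- We prove the random-fact theorem by this coupling (Lemma 2.1 and Theorem 3.1). The bound holds for all $1\le n<N$, with additive error at most $\rho$.
- We derive the joint budget theorem of Xu et al. (2026, Theorem 4.1) from the same lemma, for every positive recall (Theorem 4.1). The lemma replaces both the exponential-moment argument for generalization and the counting argument for atomic facts.

**Other Related Literature.** The closest results are those of Guo and Li (2026) and Xu et al. (2026), which continue the study of space lower bounds for membership filters (Carter et al., 1978; Pagh and Rodler, 2001). The coupling comes from comparisons of sampling with and without replacement (Luh and Pippenger, 2014; Ben-Hamou et al., 2016). The information inequality it yields is an averaged case of entropic independence (Anari et al., 2022). We claim neither of these as new. Our contribution is to use the coupling to reduce the hallucination theorems directly to Fano's inequality. Appendix A gives a fuller comparison.

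## 2 Preliminaries

**Notations.** We use natural logarithms and write $[N]=\{1,\ldots,N\}$. For $a,g\in[0,1]$, set

$$
h(a)=-a\log a-(1-a)\log(1-a),\qquad d(a\|g)=a\log\frac ag+(1-a)\log\frac{1-a}{1-g},
$$

with the usual endpoint conventions. Dropping the nonnegative term $(1-a)\log\frac1{1-g}$ gives

$$
d(a\|g)\ \ge\ a\log\frac1g-h(a). \tag{1}
$$

**Fano's Inequality.** Let $f(y,x)\in[0,1]$ be measurable. Suppose that $f(Y,X)$ has mean $a$ under the joint law $P_{Y,X}$ and mean $g$ under the product law $P_Y\otimes P_X$. Then

$$
I(Y;X)=\mathrm{D_{KL}}(P_{Y,X}\|P_Y\otimes P_X)\ \ge\ d(a\|g). \tag{2}
$$

This is the data-processing inequality for the channel that outputs $1$ with probability $f(y,x)$ and $0$ otherwise. It is the textbook route to Fano's inequality (Polyanskiy and Wu, 2023).

**Uniform Selectors.** A *uniform $n$-selector* is a uniformly random $n$-element subset of $[N]$, where $1\le n<N$. The next lemma says that a selector costs $n$ times the bound in (2).

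**Lemma 2.1.** *Let $K$ be a uniform $n$-selector, let $Y$ be any random variable jointly distributed with $K$, and let $f(y,i)\in[0,1]$ be measurable. Define*

$$
a=\mathbb E\left[\frac1n\sum_{i\in K}f(Y,i)\right],\qquad g=\mathbb E\left[\frac1N\sum_{i=1}^Nf(Y,i)\right].
$$

*Then $I(Y;K)\ge n\,d(a\|g)$.*

**Remark 2.1 (Why padding is used).** The two obvious ways to extract $n$ facts from $K$ both give dependent variables. Entries of a random ordering of $K$ never coincide. Two draws with replacement from $K$ coincide with probability $1/n$, whereas independence would require $1/N$. Drawing the variables first and building $K$ around them makes them exactly independent, while each remains uniform on $K$ given $K$.

## 3 Hallucination in the Random-Fact Setting

Fix $N$ distinct claims. A uniform $n$-selector $K$ specifies the true ones, and $\rho=n/N$ is the truth density. A possibly randomized learner observes the facts and produces scores $T^N=(T_1,\ldots,T_N)\in[0,1]^N$. Claim $i$ is accepted when $T_i\ge\tau$. The recall and the false-positive hallucination rate are

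$$
\alpha_\tau=\mathbb E\left[\frac1n\sum_{i\in K}\mathbf 1\{T_i\ge\tau\}\right],\qquad
\beta_\tau=\mathbb E\left[\frac1{N-n}\sum_{i\notin K}\mathbf 1\{T_i\ge\tau\}\right].
$$

These are the acceptance probabilities of a uniform query, conditioned on its being true and false, respectively. The overall acceptance rate is

$$
\gamma_\tau=\rho\alpha_\tau+(1-\rho)\beta_\tau\ \le\ \beta_\tau+\rho. \tag{3}
$$

**Theorem 3.1.** *Suppose that $I(T^N;K)\le nR$. For all $1\le n<N$ and every $\tau$ with $\alpha_\tau>0$, we have $d(\alpha_\tau\|\gamma_\tau)\le R$ and*

$$
\beta_\tau\ \ge\ \exp\left(-\frac{R+h(\alpha_\tau)}{\alpha_\tau}\right)-\rho. \tag{4}
$$

*Consequently, along any sequence of such instances with $\rho\to0$, every limit point $(\alpha,\beta)$ of $(\alpha_\tau,\beta_\tau)$ with $\alpha>0$ satisfies*

$$
\beta\ \ge\ \exp\left(-\frac{R+h(\alpha)}{\alpha}\right).
$$

*At $\alpha=1$, this reads $\beta\ge e^{-R}$.*

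The limiting statement is Theorem 3.3 of Xu et al. (2026), without the assumption $n\to\infty$. The learner and the threshold may vary along the sequence, and no symmetry of the learner is assumed.

**Remark 3.1 (The lemma loses nothing in the sparse limit).** Fix $\alpha\in(0,1]$ and $\beta\in(0,1)$. Given $K$, let the scores be independent Bernoulli variables with mean $\alpha$ on $K$ and mean $\beta$ off $K$, and take $\tau=1$. Then

$$
I(T^N;K)\ \le\ \mathbb E_K\,\mathrm{D_{KL}}\!\left(P_{T^N\mid K}\,\middle\|\,\mathrm{Bern}(\beta)^{\otimes N}\right)=n\,d(\alpha\|\beta).
$$

The lower bound $d(\alpha\|\gamma_\tau)$ on the information per fact tends to $d(\alpha\|\beta)$ as $\rho\to0$. It therefore attains the sharp rate identified by Guo and Li (2026), even when $n$ is fixed.

## 4 Rules-and-Facts Setting

In the second model of Xu et al. (2026), one budget covers rules, atomic facts and the choice of training examples. The model has three independent sources of randomness:

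- a rule $\Theta$, uniform on $[N_\Theta]$, where $N_\Theta\ge2$;
- a uniform $n_1$-selector $K_1\subseteq[N_1]$, which picks the true atomic facts $B$ from fixed distinct claims $b_1,\ldots,b_{N_1}$;
- a uniform $n$-selector $K\subseteq[N]$, which picks the training examples.

A deterministic map generates the factual world $\widetilde Z=\Gamma(B,\Theta)=(\widetilde Z_1,\ldots,\widetilde Z_N)$. The learner receives $S=\widetilde Z_K$ and outputs $W=\mathcal A(S)$, possibly using independent randomness.

**Generalization and hallucination.** Let $m=N-n$, and let $\ell$ be a loss with values in $[0,1]$. Write $\hat L_n$ and $\hat L_m$ for the averages of $\ell(W,\widetilde Z_i)$ over $K$ and over its complement $K^c$. The generalization gap is $\mathcal E(\mathcal A)=\mathbb E[\hat L_m-\hat L_n]$.

Atomic claim $b_i$ receives a score $q(W,b_i)$. In this section, $\alpha_\tau,\beta_\tau,\gamma_\tau$ are defined as in Section 3 using these scores, the selector $K_1$ and the density $\rho_1=n_1/N_1$.

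**Theorem 4.1.** *Let $I(W;S)\le C$, and let a decoder $\widehat\Theta(W)$ satisfy $\mathbb P(\widehat\Theta\ne\Theta)\le\varepsilon_\Theta\le1-1/N_\Theta$. Put*

$$
C_{\rm rule}=\log N_\Theta-h(\varepsilon_\Theta)-\varepsilon_\Theta\log(N_\Theta-1),\qquad
C_{\rm gen}=\frac{2nm\max\{n,m\}}{N^2}\,|\mathcal E(\mathcal A)|^2.
$$

*Then $I(W;\Theta)\ge C_{\rm rule}$, $I(W;K\mid\widetilde Z)\ge C_{\rm gen}$, and*

$$
C_{\rm rule}+n_1\,d(\alpha_\tau\|\gamma_\tau)+C_{\rm gen}\ \le\ C. \tag{5}
$$

*Hence, with $R_1=(C-C_{\rm rule}-C_{\rm gen})/n_1$, every $\tau$ with $\alpha_\tau>0$ satisfies*

$$
\beta_\tau\ \ge\ \exp\left(-\frac{R_1+h(\alpha_\tau)}{\alpha_\tau}\right)-\rho_1. \tag{6}
$$

*In particular, perfect atomic recall gives $\beta_\tau\ge e^{-R_1}$ in the limit $\rho_1\to0$.*

The case $\alpha_\tau=1$ is Theorem 4.1 of Xu et al. (2026), and (5) then coincides with the finite-density bound in their proof. They list partial recall as a direction for future work. A limiting version can be obtained by combining their information decomposition with their random-fact theorem. Inequality (5) holds at every finite size.

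**Remark 4.1 (The range of $\varepsilon_\Theta$).** The condition $\varepsilon_\Theta\le1-1/N_\Theta$ is the usual range for Fano's inequality. The original statement leaves it implicit, but needs it. For any $\varepsilon_\Theta\in(1-1/N_\Theta,1]$, a constant model meets the decoding requirement and has $I(W;\Theta)=0<C_{\rm rule}$.

## 5 Conclusion and Limitations

A uniform set of $n$ facts can be built around $n$ independent uniform claims. Applying Fano's inequality to each claim proves the random-fact theorem, and the chain rule extends the argument to the joint budget theorem.

The coupling uses the uniformity of the selector, so it does not cover general fact distributions. At a fixed positive density and large $n$, the intermediate Jensen–Shannon bounds of Guo and Li (2026) and Xu et al. (2026) can be stronger than Lemma 2.1. They contain an additional nonnegative term, which Xu et al. discard in deriving their theorem. We do not address their separate Gaussian model or their experiments.

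# Appendix

## A Related Works

### A.1 Lower Bounds for Membership Testing

Carter et al. (1978) treat perfect recall by counting the fact sets contained in an accepted set. Pagh and Rodler (2001) allow false negatives, with a bound that leaves an additive constant per fact undetermined. Guo and Li (2026) find the sharp rate. Their Lemma 3.4 bounds the information per fact by a normalized single-query mutual information minus $\log(8n)/(2n)$. They then pass to the limit by compactness and lower semicontinuity.

Xu et al. (2026) take a similar route. They apply entropy subadditivity to the $N$ membership indicators and estimate the correction $Nh(\rho)-\log\binom Nn$ by Stirling's formula. They then discard one term of a weighted Jensen–Shannon divergence and use lower semicontinuity. We apply subadditivity to $n$ independent variables, so neither the correction nor the extra term appears. The final estimate (1) and the chain-rule division of the budget in Theorem 4.1 follow their paper.

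### A.2 Sampling and Information Inequalities

Hoeffding (1963) compares sampling with and without replacement in convex order, and Luh and Pippenger (2014) prove this comparison by coupling. Ben-Hamou et al. (2016, Section 3) couple the first $n$ terms of an i.i.d. sequence with its first $n$ distinct values. In the uniform case, this gives the same joint law as our padding construction.

Lemma 2.1 can also be derived from entropic independence of the uniform measure on $n$-subsets (Anari et al., 2022), or from Hoeffding's comparison and the Donsker–Varadhan formula. These routes require a generating-polynomial or exponential-moment inequality, followed by a variational argument. The proof below needs neither. Related bounds for fixed-size selectors appear in transductive PAC-Bayes theory (Bégin et al., 2014) and in leave-$m$-out generalization analysis (Lu et al., 2026).

Dividing information among independent inputs is the standard step in rate–distortion converses and individual-sample generalization bounds (Bu et al., 2020). Wang et al. (2026) apply such a converse to hallucination in a model whose labels are independent by assumption. The coupling makes the same step available for a uniform fact set.

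## B Omitted Proofs

**Lemma 2.1 (restated).** *For a uniform $n$-selector $K$, we have $I(Y;K)\ge n\,d(a\|g)$, where $a$ and $g$ are the expected averages of $f(Y,\cdot)$ over $K$ and over $[N]$.*

*Proof.* Draw $X_1,\ldots,X_n$ independently and uniformly from $[N]$. Choose $K$ uniformly among the $n$-subsets containing all of them. Then draw $Y$ from the prescribed law $P_{Y\mid K}$, so that $(X_1,\ldots,X_n)\to K\to Y$ is a Markov chain.

The law of $(X_j,K)$ is invariant under permutations of $[N]$, and these act transitively on the pairs $(i,k)$ with $i\in k$ and $|k|=n$. Thus $K$ is uniform, and $X_j$ is uniform on $K$ given $K$. In particular, $(K,Y)$ has its original law, and $\mathbb E f(Y,X_j)=a$. Under $P_Y\otimes P_{X_j}$ the mean of $f$ is $g$, because $X_j$ is uniform on $[N]$. Therefore

$$
\begin{aligned}
I(Y;K)&\ge I(Y;X_1,\ldots,X_n) &&\text{(data processing)}\\
&=\sum_{j=1}^nH(X_j)-H(X_1,\ldots,X_n\mid Y) &&\text{(independence)}\\
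&\ge\sum_{j=1}^nI(Y;X_j) &&\text{(subadditivity of entropy)}\\
&\ge n\,d(a\|g) &&\text{(by (2))}.\qquad\blacksquare
\end{aligned}
$$

**Proof of Theorem 3.1.** Apply Lemma 2.1 with $Y=T^N$ and $f(Y,i)=\mathbf 1\{T_i\ge\tau\}$, so that $a=\alpha_\tau$ and $g=\gamma_\tau$. By (1) and (3),

$$
R\ \ge\ d(\alpha_\tau\|\gamma_\tau)\ \ge\ \alpha_\tau\log\frac1{\beta_\tau+\rho}-h(\alpha_\tau).
$$

This rearranges to (4). The right side of (4) is continuous in $(\alpha_\tau,\rho)$ for $\alpha_\tau>0$, which gives the limiting statement. The case of perfect recall uses $h(1)=0$. $\blacksquare$

**Proof of Theorem 4.1.** Since $(\Theta,K_1,K)\to S\to W$ is a Markov chain,

$$
\begin{aligned}
C&\ge I(W;\Theta,K_1,K)\\
&=I(W;\Theta)+I(W,\Theta;K_1)+I(W,\Theta,K_1;K)\\
&\ge I(W;\Theta)+I(W;K_1)+I(W,\widetilde Z;K).
\end{aligned}\tag{7}
$$

The equality uses the chain rule and the independence of $\Theta,K_1,K$. The last line is data processing, since $\widetilde Z$ is a function of $(\Theta,K_1)$. We bound the three terms in order.

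*Rules.* The event $\{\widehat\Theta(W)=\Theta\}$ has probability at least $1-\varepsilon_\Theta\ge1/N_\Theta$ under the joint law, and exactly $1/N_\Theta$ under the product law. The function $d(\cdot\|g)$ is increasing on $[g,1]$, so (2) gives

$$
I(W;\Theta)\ \ge\ d(1-\varepsilon_\Theta\,\|\,1/N_\Theta)=C_{\rm rule}.
$$

*Atomic facts.* Lemma 2.1, applied to $K_1$ with $Y=W$ and $f(W,i)=\mathbf 1\{q(W,b_i)\ge\tau\}$, gives

$$
I(W;K_1)\ \ge\ n_1\,d(\alpha_\tau\|\gamma_\tau).
$$

*Training selection.* Take $Y=(W,\widetilde Z)$ and $f(Y,i)=\ell(W,\widetilde Z_i)$. Since $K$ is independent of $\widetilde Z$,

$$
I(W;K\mid\widetilde Z)=I(Y;K)=I(Y;K^c).
$$

Put $a=\mathbb E\hat L_n$, $a'=\mathbb E\hat L_m$ and $g=(na+ma')/N$. Then $|a-g|=\frac mN|\mathcal E(\mathcal A)|$ and $|a'-g|=\frac nN|\mathcal E(\mathcal A)|$. Apply Lemma 2.1 to $K$ and to the uniform $m$-selector $K^c$, and use Pinsker's inequality $d(u\|v)\ge2(u-v)^2$:

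$$
I(Y;K)\ \ge\ \max\{n\,d(a\|g),\ m\,d(a'\|g)\}\ \ge\ \frac{2\max\{nm^2,mn^2\}}{N^2}\,|\mathcal E(\mathcal A)|^2=C_{\rm gen}.
$$

Substituting the three bounds into (7) proves (5), that is, $d(\alpha_\tau\|\gamma_\tau)\le R_1$. Inequality (6) follows from (1) and $\gamma_\tau\le\beta_\tau+\rho_1$. Setting $\alpha_\tau=1$ and letting $\rho_1\to0$ gives the last assertion.

The argument uses $S$ only through the Markov property. It therefore also covers the variant $S=(B,\widetilde Z_K)$ in Remark 4.1 of Xu et al. (2026). $\blacksquare$
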